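# Covert Verifiable Quantum Query Algorithms for All Partial Functions, Against Eavesdroppers That Avoid Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a quantum learner whose classical queries to an unknown function are private, while its quantum queries pass through an adversary. We show that every quantum query algorithm for a partial function can be made verifiable and covert with polynomial query overhead, against adversaries with unlimited time and quantum memory. Covertness holds for any prior known to the learner: an adversary whose probability of detection is below an inverse-polynomial threshold can be simulated from polynomially many *classical* queries. This learner need not be time-efficient. Against uniform adversaries with a fixed polynomial running time, we also obtain polynomial time overhead and a guarantee for every individual oracle. Finally, we show that the threshold cannot be raised to a constant, whatever the number of queries.

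**Motivation.** Anand, Caro, Karchmer, and Mutreja [1] brought the covert learning model of [2] to quantum data. Their learner has a public quantum oracle and a private classical oracle for the same function. It wants the advantage of quantum queries without handing that advantage to whoever controls the channel. They achieve this for Forrelation and Simon's problem, with no computational assumptions.

Two restrictions remain. First, their algorithms only consume copies of phase or example states, which excludes adaptive algorithms such as quantum walks. Second, their adversary either sees only one direction of the channel, or is i.i.d. and has no ancilla. They also show that worst-case covertness against general adversaries is impossible. For instance, if the function is a parity, an adversary can divert one query, learn the parity [3], and imitate the oracle perfectly from then on.

A parity, however, can also be learned from a few classical queries, so this attack steals no exponential advantage. The original definition in [2] tolerates leakage of exactly this kind, since it lets a simulator use the weaker oracle. This leads to our question:

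*Can a learner obtain an arbitrary quantum query advantage while an unnoticed eavesdropper gains only what classical queries would reveal?*

We answer affirmatively for all partial functions.

**A Covert Verifiable Algorithm for Every Partial Function.** The unknown function is $f:\{0,1\}^n\to\{\pm1\}$, and the public oracle is $O_f|x\rangle=f(x)|x\rangle$. This covers the standard oracle of a multi-bit function $g$, which Hadamard gates turn into the phase oracle of $(x,u)\mapsto(-1)^{u\cdot g(x)}$.

Public queries are made one at a time. In each round the adversary receives the query register and applies any operation to it and to its own memory. It then calls $O_f$ once on a register of its choice, applies another operation, and returns $n$ qubits. It knows the protocol and the prior, but has no other information about $f$.

The adversary's *view* consists of its final memory, the number of rounds, and whether the learner aborted. A *$Q$-query simulator* makes $Q$ classical queries to $f$ and prepares a simulated view. It may depend on the adversary, and its running time is unrestricted. Its *error on $f$* is the trace distance between the real and simulated views.

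Let $F$ be a partial function of $f$, with any output alphabet. Let $A$ be a quantum algorithm that computes $F$ with $T$ queries and error at most $1/10$. For an integer $\lambda\ge1$ and $\varepsilon\in[2^{-\lambda},1/2]$, put
$$Q=(nT\lambda/\varepsilon)^c,$$
where $c$ is a sufficiently large absolute constant.

**Theorem 1:** *For every prior $\mathcal D$ on $f$, there is a learner that makes $O(\lambda^2T^3)$ public quantum queries and $O(\lambda T^2)$ private classical queries and satisfies the following.*

1. **Completeness:** *Without an adversary it never aborts. For every $f$ in the domain of $F$, it outputs $F(f)$ with probability at least $1-2^{-\lambda}$.*
2. **Soundness:** *For every such $f$ and every adversary, it accepts a wrong answer with probability at most $2^{-\lambda}$.*
3. **Covertness:** *For every $\varepsilon\in[2^{-\lambda},1/2]$, every adversary that causes an abort with probability at most $1/Q$ over $f\sim\mathcal D$ has a $Q$-query simulator with average error at most $\varepsilon$.*

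Nothing is assumed about the structure of $\mathcal D$, and $A$ may be adaptive. The theorem thus applies to hidden subgroup problems and to the welded tree problem [4], as well as to Forrelation. The number of private queries has the optimal dependence on $T$. Indeed, in unstructured search an adversary can pretend that nothing is marked, which forces $\Omega(2^n)=\Omega(T^2)$ private queries.

**Corollary 1:** *Let $F$ be Boolean, with polynomial quantum and superpolynomial randomized query complexity. There are a prior and a complete and sound polynomial-query learner such that every adversary with negligible probability of causing an abort has negligible advantage in guessing $F(f)$.*

An adversary that is willing to be noticed cannot keep spying for long.

**Corollary 2:** *Suppose the learner of Theorem 1 solves any number of independent instances from $\mathcal D$ in sequence, and stops at the first abort. Let the adversary be arbitrary, with quantum memory across sessions. Except with probability $2^{-\lambda}$, all but $\lceil\lambda Q\rceil$ of the sessions that take place have, conditioned on the preceding history, a $Q$-query simulator with average error at most $\varepsilon$.*

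The learner in Theorem 1 comes from a minimax argument and may be inefficient in time. The next version is explicit and needs no prior.

**Theorem 2:** *Fix $\varepsilon$ and a list of $\kappa$ adversaries. There is a learner with the query complexity, completeness, and soundness of Theorem 1 that has the following property. Each listed adversary has a $Q$-query simulator with error at most $\varepsilon$ on every $f$ for which the abort probability is at most $1/(\kappa Q)$. If $A$ and the listed adversaries are circuits of size at most $s$, the learner runs in time $\mathrm{poly}(s,\kappa,Q)$.*

For example, list the adversaries generated by the first $n$ Turing machines within a fixed polynomial time bound. For large $n$ this covers every uniform adversary obeying that bound, even if it has unlimited time after the interaction.

**Limits of Covertness.** One would like every adversary that learns the answer to be caught with high probability. No general theorem can promise this.

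**Theorem 3:** *For every odd $\ell\ge5$ there is a Boolean partial function $F$, with $n=\Theta(\ell^6)$, that has an exact one-query quantum algorithm and randomized query complexity $2^{\Omega(\ell)}$. Yet a single adversary does the following against every learner and for every $f$ in the domain of $F$:*

- *it learns $F(f)$ from the first public query with probability at least $1-4/\ell$;*
- *it changes the learner's final state by at most $2/\sqrt\ell$ in trace distance.*

Thus the threshold in Theorem 1 must be inverse polynomial. Section 5 also shows that the learner must depend on the prior, and parities show that the simulator needs its classical queries.

**Algorithmic Ideas.** Spot checks can certify that the learner's own queries were answered faithfully. This does not give privacy, because an oracle call may have spare capacity in which the adversary runs a different computation.

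Our learner therefore begins with a *decoy*, in which it impersonates the adversary. It sends its queries through $j$ nested simulated copies of the adversary, for a random $j<k$, so that the real adversary becomes copy $j+1$. If the spot checks still pass, then $k$ copies of the adversary's memory state can be produced with the queries needed for one.

The dimension spanned by the outputs of a query algorithm is bounded independently of $k$. For large $k$, the memory state must therefore lie near a set of only $2^{\mathrm{poly}}$ vectors. We show that such a state can be followed, round by round, with classical queries. A minimax argument then gives one decoy that works against all adversaries.

**Related Work.** The closest work is [1], from which we take the model and the idea of entangling each query with a private register. Against their restricted adversaries, the protocols of [1] give privacy guarantees that ours do not subsume. Our adversaries include the natural analogue of the *specious* adversaries of [5], the standard quantum version of honest-but-curious parties.

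Our spot check superposes a query with a fixed reference query, as in quantum private queries [6]. Related tests certify phase states [7] and verify Simon's problem and Forrelation with a weaker verifier [8]. Decoy queries also appear in [9]. The soundness proof uses the hybrid argument [10], in the way it is used for certificate complexity [11].

Reusing a nearly undisturbed resource and then counting dimensions is familiar from no-programming bounds [12]. Quantum speedups are known to be small when the set of possible *oracles* is small [13, 14]. Here that set is unrestricted, and only the set of *memory states* is small. Our amplitude estimator is of the kind used in [15], and the convexity behind our minimax step is that of [16]. The thinning step in Theorem 3 was suggested by the interpolation argument of [17].

**Outlook.** The exponent $c$ given by our proof is large, and we have not optimized it. The best threshold lies between $1/Q$ and the bound from Theorem 3. We do not know whether the simulator can be made time-efficient. It would also be useful to tolerate channel noise, and to characterize the problems and priors that allow a constant threshold.

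## 1 Preliminaries

Write $N=2^n$, and write $0$ for the string $0^n$. All spaces are finite-dimensional, and all operations are purified. We use that the trace distance between pure states is at most their Euclidean distance.

**Guarded queries.** The learner makes every public query as follows. It copies the query $x$, in the computational basis, into a fresh register and sends that register. It XORs $x$ into the returned register and then sets that register aside. Without an adversary, this implements $O_f$.

For the analysis we count the registers set aside as part of the adversary's memory, which can only enlarge its view. Round $t$ then acts as
$$\sum_x|x\rangle\langle x|\otimes W_{t,x}(O_f\otimes I)V_{t,x}\;=:\;\sum_x f(x)|x\rangle\langle x|\otimes K^f_{t,x}.\tag{1}$$
Here $V_{t,x}:E_{t-1}\to\mathbb C^N\otimes E'_t$ and $W_{t,x}:\mathbb C^N\otimes E'_t\to E_t$ are isometries independent of $f$. Each $K^f_{t,x}$ is therefore an isometry.

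A *strategy* $\mathcal E$ is any such family of isometries together with a unit vector $e_0\in E_0$. Its *reference states* are
$$e^f_t=K^f_{t,0}\cdots K^f_{1,0}\,e_0 .$$
These are its memory states when the learner always queries $0$.

**Disturbance.** A query algorithm $B$ starts in a pure state. In each round it applies an isometry, a query, and another isometry. Let $\phi^f_t(B)$ be its state after $t$ rounds with the true oracle. Let $\Psi^f_t(B)$ be the joint state when its queries are answered by (1).

If the joint state just before query $t$ is $\sum_x|x\rangle\otimes\psi_x$, define the *disturbance* $d_t(B)\ge0$ by
$$d_t(B)^2=\sum_x\big\|(K^f_{t,x}-K^f_{t,0})\psi_x\big\|^2 .$$
Queries to $0$ have no disturbance. A random choice among algorithms is again an algorithm, with its coin kept in superposition. Its $d_t^2$ is the corresponding average.

**Checks.** To *check* a pending query, the learner does the following instead of making it.

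1. Measure the query register, obtaining $x$, and privately query $f(x)$ and $f(0)$.
2. Prepare $\big(f(0)|0\rangle|0^n\rangle+f(x)|1\rangle|x\rangle\big)/\sqrt2$ and make a guarded query on the second register.
3. Controlled on the first qubit, XOR $x$ into the second register. Measure the first qubit in the Hadamard basis. The check *fails* on outcome $|-\rangle$.

**Lemma 1:** *Fix $f$. The following hold even if $B$ and $e_0$ depend on $f$.*

*(a) $\|\Psi_t^f(B)-\phi_t^f(B)\otimes e_t^f\|\le\sum_{s\le t}d_s(B)$.*

*(b) A check in place of query $t$ fails with probability $d_t(B)^2/4$. The query made by that check has disturbance $d_t(B)/\sqrt2$.*

*Proof.* On the joint state before query $t$, the outputs of (1) and of $O_f\otimes K^f_{t,0}$ differ by exactly $d_t(B)$. If the latter map is used, round $t$ is an isometry taking $\phi^f_{t-1}\otimes e^f_{t-1}$ to $\phi^f_t\otimes e^f_t$. Induction gives (a).

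In the branch of the check with outcome $x$, the state before the last measurement is
$$\big(|0\rangle K^f_{t,0}\psi_x+|1\rangle K^f_{t,x}\psi_x\big)/\sqrt2 .$$
Its $|-\rangle$ component is $(K^f_{t,0}-K^f_{t,x})\psi_x/2$. Also, this branch puts half of its query weight on $x$ and half on $0$. Summing over $x$ gives (b). ∎

## 2 Testing an Adversary Against Itself

Fix a number of rounds $L$ and an accuracy $\eta\in(0,1]$. Put
$$\Delta^f(\mathcal E,B)=\sum_{t\le L}d_t(B)^2 .$$
An *estimator* for $\mathcal E$ is a randomized algorithm that makes classical queries to $f$ and outputs descriptions of vectors $\hat e_t\in E_t$ for $t\le L$. These need not be normalized. Its *loss* on $f$ is $\mathbb E\sum_{t\le L}\|\hat e_t-e^f_t\|^2$.

In this section and the next, the isometries of a query algorithm do not depend on $f$.

**Proposition 2:** *There are $P,C\le\mathrm{poly}(n,L,1/\eta)$, independent of the strategy, with the following property. Every strategy $\mathcal E$ has an $L$-query algorithm $J(\mathcal E)$ and a $P$-query estimator whose loss on every $f$ is at most*
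$$\eta+C\,\Delta^f(\mathcal E,J(\mathcal E)).$$

*Proof.* Set
$$\gamma=\sqrt{\eta/(18L^3)},\qquad H=3N^L,\qquad k=\lceil2\gamma^{-2}\ln H\rceil .$$

*Step 1: many copies from the same queries.* Let $B_0$ query $0$ in every round, so that $\phi^f_t(B_0)=f(0)^t|0\rangle$. Let $B_{j+1}$ run $B_j$ alongside its own copy of $\mathcal E$, replacing each query of $B_j$ by the operator (1). This operator uses one call to $O_f$. Hence every $B_j$ makes just one query per round.

By construction, $\phi^f_t(B_{j+1})=\Psi^f_t(B_j)$. Lemma 1(a) and Cauchy–Schwarz give
$$\|\phi^f_t(B_{j+1})-\phi^f_t(B_j)\otimes e^f_t\|\le\sqrt{L\,\Delta^f(\mathcal E,B_j)} .$$
Let $J(\mathcal E)$ be the uniform mixture of $B_0,\dots,B_{k-1}$, and abbreviate $\Delta^f=\Delta^f(\mathcal E,J(\mathcal E))$. Summing over $j$ and applying Cauchy–Schwarz again yields
$$\big\|\phi^f_t(B_k)-f(0)^t|0\rangle\otimes(e^f_t)^{\otimes k}\big\|\le k\sqrt{L\Delta^f}.\tag{2}$$
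Call $f$ *good* if $\Delta^f\le1/(4k^2L)$. For good $f$, the right side of (2) is at most $1/2$.

*Step 2: few possible memory states.* The vector $\phi_t^f(B_k)$ is a homogeneous polynomial of degree $t$ in the $N$ values of $f$, with fixed vector coefficients. It therefore lies in a subspace of dimension at most $N^L$ that does not depend on $f$. Let $\Pi$ project onto this subspace.

Choose a maximal subset $\mathcal C_t\subseteq\{e^f_t:f\text{ good}\}$ whose pairwise inner products have modulus at most $1-\gamma^2/2$. We claim that $|\mathcal C_t|<H$.

Otherwise, take $H$ elements $u\in\mathcal C_t$ and put $\tilde u=|0\rangle\otimes u^{\otimes k}$. Their pairwise inner products have modulus at most $e^{-k\gamma^2/2}\le1/H$. Their Gram matrix thus has norm at most $2$, and so does $\sum_u|\tilde u\rangle\langle\tilde u|$. By (2), $\|\Pi\tilde u\|^2\ge3/4$. Hence
$$\tfrac34H\le\operatorname{tr}\Big(\Pi\sum_u|\tilde u\rangle\langle\tilde u|\Big)\le2N^L,$$
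which contradicts $H=3N^L$.

By maximality, for every good $f$ the vector $e_t^f$ is within distance $\gamma$ of $\omega u$, for some $u\in\mathcal C_t$ and some phase $\omega$.

*Step 3: following the state classically.* The estimator queries $f(0)$ and sets $\hat e_0=e_0$. Suppose it has computed a unit vector $\hat e_{t-1}$. Let $w=K^f_{t,0}\hat e_{t-1}$, a unit vector that it does not know. For $u\in\mathcal C_t$, it can compute the expansions
$$V_{t,0}\hat e_{t-1}=\sum_y|y\rangle\otimes v_y,\qquad W_{t,0}^\dagger u=\sum_y|y\rangle\otimes u_y .$$
In these terms,
$$\langle u,w\rangle=f(0)\sum_yf(y)\langle u_y,v_y\rangle .$$

Sample $y$ with probability $\|v_y\|^2$ and query $f(y)$. The random variable $f(0)f(y)\langle u_y,v_y\rangle/\|v_y\|^2$ has mean $\langle u,w\rangle$. Its second moment is at most $\sum_y\|u_y\|^2\le1$. The sampling distribution does not depend on $u$, so the same samples serve for all of $\mathcal C_t$.

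Apply median-of-means to the real and imaginary parts. With $O(\gamma^{-4}\log(HL/\eta))$ samples, all the inner products are estimated to within $\gamma^2/4$, except with probability $\eta/(8L^2)$.

Let $\hat e_t$ be any unit vector whose inner products with $\mathcal C_t$ are within $\gamma^2/4$ of these estimates. If there is none, choose an arbitrary unit vector. When the estimates are accurate, $w$ is a candidate, and so
$$|\langle u,\hat e_t-w\rangle|\le\gamma^2/2\qquad\text{for all }u\in\mathcal C_t .$$

Let $f$ be good and take $\omega u$ as in Step 2. Since all three vectors have norm one,
$$\|\hat e_t-\omega u\|^2\le\|w-\omega u\|^2+\gamma^2 .$$
Moreover, $\|w-e^f_t\|=\|\hat e_{t-1}-e^f_{t-1}\|$ because $K^f_{t,0}$ is an isometry. The triangle inequality now gives
$$\|\hat e_t-e^f_t\|\le\|\hat e_{t-1}-e^f_{t-1}\|+3\gamma .$$

If all estimates are accurate, the sum of squared errors is at most $9\gamma^2L^3=\eta/2$. This sum never exceeds $4L$, and some estimate is inaccurate with probability at most $\eta/(8L)$. So the loss on a good $f$ is at most $\eta$.

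On any other $f$, the loss is at most $4L\le16k^2L^2\Delta^f$. Take $C=16k^2L^2$. Both $C$ and the number of queries are polynomial because $\log H=O(nL)$. ∎

## 3 One Decoy for All Adversaries

Fix a prior $\mathcal D$, and write $\Delta(\mathcal E,B)=\mathbb E_{f\sim\mathcal D}\,\Delta^f(\mathcal E,B)$.

**Proposition 3:** *There is an $L$-query algorithm $J$ such that every strategy $\mathcal E$ has a $P$-query estimator with average loss at most $3\eta+C\Delta(\mathcal E,J)$.*

*Proof.* Let $\mathrm{err}(\mathcal E)$ be the infimum of the average loss over all $P$-query estimators.

*Algorithms form a bounded convex set.* Take an algorithm $B$ and a sequence $\mathbf x=(x_1,\dots,x_t)$ with $t\le L$. Let $b_{\mathbf x}$ be the vector obtained by running $B$ through its $t$-th query, with query $s$ replaced by the projector $|x_s\rangle\langle x_s|$ for every $s\le t$. Then $d_t(B)=\|\sum_{\mathbf x}b_{\mathbf x}\otimes a_{\mathbf x}\|$, where
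$$a_{\mathbf x}=f(x_1)\cdots f(x_{t-1})\,(K^f_{t,x_t}-K^f_{t,0})K^f_{t-1,x_{t-1}}\cdots K^f_{1,x_1}e_0 .$$
We have $\|b_{\mathbf x}\|\le1$ and $\|a_{\mathbf x}\|\le2$.

Let $\Gamma(B)$ list the inner products $\langle b_{\mathbf x},b_{\mathbf x'}\rangle$ for sequences of equal length. Then $\Delta(\mathcal E,B)$ is a linear function of $\Gamma(B)$. Its coefficients have modulus at most $4$, whatever $\mathcal E$ is.

Mixing algorithms mixes their lists. The closure $\mathcal G$ of the set of all $\Gamma(B)$ is therefore a compact convex set in finite dimensions. Extend $\Delta(\mathcal E,\cdot)$ to $\mathcal G$ by the same linear formula.

*Mixtures of strategies.* Take strategies $\mathcal E_1,\dots,\mathcal E_r$ and a probability vector $p$. Let $\mathcal E$ be their direct sum, with initial state $\bigoplus_i\sqrt{p_i}\,e_{0,i}$. Its reference states are $\bigoplus_i\sqrt{p_i}\,e^f_{t,i}$, and
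$$\Delta(\mathcal E,B)=\sum_ip_i\Delta(\mathcal E_i,B).$$

An estimator for $\mathcal E$ gives one for each $\mathcal E_i$ with $p_i>0$: take the $i$-th block and divide by $\sqrt{p_i}$. The original loss is the $p$-average of the resulting losses. Hence $\sum_ip_i\,\mathrm{err}(\mathcal E_i)\le\mathrm{err}(\mathcal E)$.

Applying Proposition 2 to $\mathcal E$, we find for every $p$ some $\Gamma\in\mathcal G$ with
$$\sum_ip_i\big[\mathrm{err}(\mathcal E_i)-C\Delta(\mathcal E_i,\Gamma)\big]\le\eta .$$
The left side is affine in each of $p$ and $\Gamma$. By the minimax theorem, a single $\Gamma$ satisfies the inequality for every $p$.

*All strategies.* We have shown that the closed sets
$$\{\Gamma\in\mathcal G:\ \mathrm{err}(\mathcal E)\le\eta+C\Delta(\mathcal E,\Gamma)\}$$
have the finite intersection property. By compactness they have a common point.

Approximate this point by $\Gamma(J)$ for an actual algorithm $J$. Because the coefficients are uniformly bounded, we can make the resulting error at most $\eta$ for all $\mathcal E$ at once. Finally, choose for each $\mathcal E$ an estimator within $\eta$ of the infimum. ∎

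## 4 The Covert Verifiable Learner

Set
$$\theta=\frac1{800T^2},\qquad R=\frac{5\lambda}\theta,\qquad m=RT,\qquad\Lambda=\lambda+3 .$$
For $I=1,\dots,\Lambda$, let $J_I$ be given by Proposition 3 with $L=Im$ and $\eta=4^{-I-1}$. Pad it to $\Lambda m$ rounds with queries to $0$. The decoy $J$ is the uniform mixture of the $J_I$.

The learner proceeds as follows, guarding all its public queries.

1. **Decoy.** Sample $i\in\{1,\dots,\Lambda\}$ with $\Pr[i\ge j]=2^{1-j}$ for $j\le\Lambda$. Sample $t_0$ uniformly from $\{(i-1)m+1,\dots,im\}$. Run $J$ for $t_0-1$ rounds and check its next query.
2. **Computation.** Perform $R$ runs of $T$ rounds each. With probability $\theta$, a run executes $A$ completely and records its output as a *vote*. Otherwise, choose $t\le T$ uniformly, execute $t-1$ rounds of $A$, check the next query, and pad the run with queries to $0$.
3. **Decision.** Abort if any check failed. Otherwise output a most frequent vote, or an arbitrary value if there are no votes.

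The number of rounds is $\tau=t_0+m$, which is at most $M:=(\Lambda+1)m=O(\lambda^2T^3)$. Its distribution is independent of $f$ and of the adversary. There are at most $R+1=O(\lambda T^2)$ checks, each using two private queries.

### 4.1 Completeness and Soundness

Fix $f$ in the domain of $F$. Condition on all of the learner's coins and measurement outcomes before some run, and purify the adversary's conditional state. Since $A$ starts afresh, Lemma 1 applies to this run.

Let $p=\frac1T\sum_{t\le T}d_t(A)^2/4$. The run contains a failed check with probability $(1-\theta)p$. If the run produces a vote, that vote is wrong with probability at most
$$\tfrac1{10}+\sum_td_t(A)\le\tfrac1{10}+2T\sqrt p .$$

Assign the run a factor of $2$ for a wrong vote, $1/2$ for a correct vote, $1$ for a passed check, and $0$ for a failed check.

- If $p\le2\theta$, a vote is wrong with probability at most $1/5$. The expected factor is at most $1-\theta+\frac45\theta=1-\theta/5$.
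- If $p>2\theta$, the expected factor is at most $2\theta+(1-\theta)(1-2\theta)\le1-\theta/5$.

The product $Z$ of the $R$ factors therefore satisfies $\mathbb EZ\le e^{-\theta R/5}=e^{-\lambda}$. If the learner accepts a wrong answer, then no check failed and the wrong votes are at least as many as the correct ones. In that case $Z\ge1$, so Markov's inequality proves soundness.

Without an adversary no check fails, and completeness follows. Neither argument depends on the decoy.

### 4.2 Covertness

Fix an adversary with strategy $\mathcal E$. Let $\delta_f$ be the abort probability on $f$, and let $\delta=\mathbb E_{f\sim\mathcal D}\,\delta_f$.

*The view is close to a reference state.* Let the *schedule* $\sigma$ be the set of rounds in which checks occur. It determines $\tau$. For fixed $f$ and $\sigma$, the purified learner is a query algorithm $B_\sigma$ whose isometries depend on $f$. Set $d_s(B_\sigma)=0$ for $s>\tau$. We claim that for every $s$,
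$$\mathbb E_\sigma\,d_s(B_\sigma)^2\le8m\,\delta_f .\tag{3}$$

Condition on the schedule before round $s$. This determines whether the protocol has ended and whether round $s$ is padding. In both cases the disturbance is zero. Otherwise it determines the joint state holding a pending query of $J$ or $A$. Let $d$ be the disturbance of that query.

The conditional probability that the query is checked is at least $1/(2m)$. Indeed, in block $j$ of the decoy it is at least $(2^{-j}/m)/2^{1-j}$, and during a run of $A$ it is at least $(1-\theta)/T$.

By Lemma 1(b), round $s$ is then a failed check with conditional probability at least $d^2/(8m)$. The same lemma shows that $d_s(B_\sigma)\le d$, whether or not the query is checked. Averaging proves (3).

Define the *reference view* to be $(\tau,\text{accept},e^f_\tau)$. No check fails in the state $\phi^f_\tau(B_\sigma)$. Hence Lemma 1(a) and (3) show that the real and reference views are within trace distance
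$$M\sqrt{8m\delta_f}.\tag{4}$$

*The reference state can be simulated.* Let $I=\lceil\log_2(8/\varepsilon)\rceil\le\Lambda$, and put $L=Im$ and $\eta=4^{-I-1}$. The decoy is $J_I$ with probability $1/\Lambda$, and $\Pr[t_0=t]\ge2^{-I}/m$ for every $t\le L$. Lemma 1(b) gives
$$\Delta^f(\mathcal E,J_I)\le4\Lambda m2^I\delta_f .\tag{5}$$

The simulator runs the estimator of Proposition 3 and samples $\tau$ independently. If $\tau\le L$, it outputs $(\tau,\text{accept},\hat e_\tau/\|\hat e_\tau\|)$, using any unit vector when $\hat e_\tau=0$. Otherwise it outputs an arbitrary view. It then discards the registers that were added to the adversary's memory for the analysis.

The event $\tau>L$ is the event $i\ge I$, and has probability $2^{1-I}\le\varepsilon/4$. Normalizing a vector at most doubles its distance to a unit vector. By (4), (5), and Jensen's inequality, the average error is at most
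$$M\sqrt{8m\delta}+\frac\varepsilon4+2\sqrt{3\eta+4C\Lambda m2^I\delta}.$$
Each term is at most $\varepsilon/4$ provided that
$$\delta\le\min\left\{\frac{\varepsilon^2}{128\,mM^2},\ \frac{\eta}{4C\Lambda m2^I}\right\}.$$
Since $2^I\le16/\varepsilon$, both $P$ and the reciprocal of this bound are polynomial in $nT\lambda/\varepsilon$. This proves Theorem 1. ∎

### 4.3 Consequences

*Proof of Theorem 2.* Choose $I,L,\eta$ from $\varepsilon$ as above. Use as the decoy the padded uniform mixture of the $\kappa$ algorithms $J(\mathcal E)$ from Proposition 2, one for each listed adversary. Then (5) holds with $J(\mathcal E)$ in place of $J_I$ and $\kappa$ in place of $\Lambda$.

Proposition 2 and (4) hold for each individual $f$, so the error bound does too, with $\delta_f$ in place of $\delta$. Running $J(\mathcal E)$ takes fewer than $k=\mathrm{poly}(Q)$ copies of the purified adversary circuit, together with their guard gates. ∎

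*Proof of Corollary 1.* Let $\mathsf R$ be the randomized query complexity of $F$. An algorithm with $q$ queries and worst-case advantage $\alpha$ gives $\mathsf R=O(q/\alpha^2)$ by majority voting. By Yao's principle, there is thus a prior on which $\lfloor\sqrt{\mathsf R}\rfloor$ classical queries give advantage $O(\mathsf R^{-1/4})$.

Apply Theorem 1 to this prior with $\lambda=n$. For each inverse polynomial $\varepsilon$ and all large $n$, the abort probability is at most $1/Q$, and $Q\le\lfloor\sqrt{\mathsf R}\rfloor$. The adversary's advantage is then at most $\varepsilon+O(\mathsf R^{-1/4})$. ∎

*Proof of Corollary 2.* Condition on the previous instances and on the learner's previous coins and outcomes. The adversary's memory is independent of the next instance, so Theorem 1 applies to the next session.

Call that session *risky* if its conditional abort probability exceeds $1/Q$. Every other session has the claimed simulator. The probability of surviving $\lceil\lambda Q\rceil$ risky sessions is at most $(1-1/Q)^{\lambda Q}\le2^{-\lambda}$. ∎

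## 5 Limits of Covertness

We use the following result of Girish and Servedio [18, Theorem 1.4]. For odd $\ell$, *extremal Forrelation* is a Boolean promise problem on functions $h:\{0,1\}^\ell\to\{\pm1\}$, viewed as pairs of $(\ell-1)$-bit functions. One query to $O_h$ solves it exactly, while its bounded-error randomized query complexity is $\widetilde\Omega(2^{\ell/4})$.

### 5.1 The Threshold Must Be Inverse Polynomial

We encode $h$ so that every query, however much it already contains, has room for one more query to $h$.

**Lemma 4:** *For every $\ell\ge2$ there are $n=\Theta(\ell^6)$, an encoding $h\mapsto f_h$ into functions on $\{0,1\}^n$, and a map $\pi$ independent of $h$, such that:*

1. *each value of $f_h$ can be computed from $O(\ell^5)$ queries to $h$;*
2. *there are distinct points $x_z$, independent of $h$, with $f_h(x_z)=h(z)$;*
3. *for all $h,x,z$, and for uniform $\rho\in\{1,\dots,\ell^2\}$,*
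$$\Pr_\rho\big[f_h(\pi(x,z,\rho))\ne f_h(x)h(z)\big]\le1/\ell .$$

*Proof.* Put $r=\ell^2$ and $b=\ell r$. For a list $\zeta$ of $\ell$-bit strings, let $h(\zeta)$ be the product of $h$ over its entries. For a set $S$, let $\chi_S$ equal $-1$ on $S$ and $+1$ elsewhere.

*Families of sets.* For $U\subseteq\{\pm1\}^{r-1}$, define $U^+\subseteq\{\pm1\}^r$ by $\chi_{U^+}(v,y)=\chi_U(v)\,y$. For $S\subseteq\{\pm1\}^r$, let $S\ominus a$ be obtained by deleting the elements whose lexicographic rank within $S$ is congruent to $a$ modulo $\ell$. Define
$$\mathcal S_0=\{U^+:|U|<\ell\},\qquad\mathcal S_{j+1}=\{S\ominus a:S\in\mathcal S_j,\ a\in\mathbb Z_\ell\}.$$
Each deletion removes at least $\lfloor|S|/\ell\rfloor$ elements, so
$$|S\ominus a|-(\ell-1)\le(1-1/\ell)\big(|S|-(\ell-1)\big).$$
Every $S\in\mathcal S_b$ therefore has $|S|\le\ell-1+2^re^{-r}<\ell$.

*The encoding.* A *label* $x$ consists of:

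- lists $\zeta_1,\dots,\zeta_r$, each of length at most $b+1$;
- a buffer list $\zeta$, of length $j\le b$;
- a set $S\in\mathcal S_j$.

With $w=(h(\zeta_1),\dots,h(\zeta_r))$, define
$$f_h(x)=\chi_S(w)\,h(\zeta).$$

The lists take $O(\ell^6)$ bits, and $\log|\mathcal S_j|=O(\ell r+b\log\ell)$. So labels can be written with $n=\Theta(\ell^6)$ bits. Interpret unused strings as one fixed label.

Property 1 is immediate. For property 2, take $S=\emptyset^+$ and $\zeta_r=(z)$, with all other lists empty.

*The map $\pi$.* If $j<b$, append $z$ to the buffer and replace $S$ by $S\ominus\rho$. The new value is $f_h(x)h(z)$ unless $w$ was deleted from $S$. This happens with probability at most $1/\ell$.

If $j=b$, let $U$ be the projection of $S$ that forgets coordinate $\rho$, so that $|U|<\ell$. Delete the list $\zeta_\rho$ and add $(\zeta,z)$ as the new last list. Empty the buffer and replace $S$ by $U^+\in\mathcal S_0$. The new value is
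$$\chi_U(w_{-\rho})\,h(\zeta)\,h(z),$$
where $w_{-\rho}$ is $w$ without coordinate $\rho$.

This differs from $f_h(x)h(z)$ only if $w\notin S$ and flipping coordinate $\rho$ of $w$ gives an element of $S$. Since $|S|<\ell$, that happens for fewer than $\ell$ of the $\ell^2$ values of $\rho$. ∎

*Proof of Theorem 3.* Let $F(f_h)$ be the extremal Forrelation answer for $h$. Properties 1 and 2 give the stated query complexities.

The adversary holds the query register $z$ of the one-query algorithm for $h$. It also holds a uniform superposition $|\mu\rangle$ over $\rho$. On receiving the learner's first query register $x$, it computes $\pi(x,z,\rho)$ into a fresh register and calls the oracle there. It then uncomputes $\pi$ and returns $x$. The effect is
$$|x,z\rangle|\mu\rangle\ \longmapsto\ |x,z\rangle\,\frac1\ell\sum_\rho f_h(\pi(x,z,\rho))|\rho\rangle .$$

By property 3, this is within $2/\sqrt\ell$ of $f_h(x)h(z)|x,z\rangle|\mu\rangle$. The error vectors for different pairs $(x,z)$ are orthogonal. The same bound therefore holds for superpositions, including those entangled with other registers. The adversary forwards all later queries unchanged.

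Under the ideal map, the learner is unaffected and the adversary finishes its algorithm with the correct answer. Under the real map, the learner's final state changes by at most $2/\sqrt\ell$ in trace distance. The component in which the adversary errs has squared norm at most $4/\ell$. ∎

### 5.2 The Learner Must Depend on the Prior

For $a^*\in\{0,1\}^\ell$, define a function on three $\ell$-bit strings by
$$f(u,a,z)=\begin{cases}h(u)h(z)&\text{if }a=a^*,\\ h(u)&\text{otherwise.}\end{cases}$$
The task is again extremal Forrelation for $h$. It takes one quantum query, since $f(\cdot,0,0)=\pm h$.

An adversary that knows $a^*$ answers the first query $(u,a,z')$ by calling the oracle on $(u,a^*,z)$, where $z$ is its own query register. On the subspace $a\ne a^*$, this serves the learner perfectly and gives the adversary an exact query to $h$.

Fix a complete learner with $q=\mathrm{poly}(\ell)$ private queries, and draw $h$ from a classically hard distribution. The learner must make a public query with probability $\Omega(1)$. For uniformly random $a^*$, its preceding private queries hit $a^*$ with probability at most $q2^{-\ell}$. Until they do, its behavior is independent of $a^*$. Its first public query thus has expected weight at most $(q+1)2^{-\ell}$ on $a=a^*$.

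Some fixed $a^*$ satisfies the same bound. Under the prior with this $a^*$, the adversary is detected with exponentially small probability. It also learns the classically hard answer whenever a public query is made, up to exponentially small error. Hence no single learner can satisfy Theorem 1 for all priors.
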